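# The lowest learning curve of the simple perceptron under worst learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng (1998) studied the worst learning of a simple perceptron for one input distribution and took the resulting generalization error to be universal. We consider all input distributions that are symmetric about the target plane and put no mass on a hyperplane. For every dimension $m$ and every number $t$ of examples we find the exact infimum, over these distributions, of the probability that some consistent perceptron has error above a given level. We also find the exact infimum of the mean worst error, which is $(m+\frac12)/(t+1)$ up to a term exponentially small in $t$. For $m\ge2$ the coefficients of $1/t$ that occur are precisely the numbers in $[m+\frac12,\infty)$. The infima are also found for perceptrons whose decision surface is the graph of a polynomial.

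## 1. Introduction

Many perceptrons classify a given training set correctly, and a guarantee that covers every learning algorithm must cover the worst of them. Write $\epsilon(t,m)$ for its mean error after $t$ examples in $\mathbb R^m$. Three lines of work bear on this quantity.

• Vapnik–Chervonenkis theory bounds it by $\mathrm O(m\ln(t/m)/t)$ for all input distributions [4]. Kontorovich and Larsen [14] show that specially chosen distributions attain this order when $m\ge2$. Related upper bounds for random convex hulls are given in [13]. These results do not say how small the error can be when the distribution is favourable.

• Statistical mechanics treats Gaussian or spherical inputs with $t$ proportional to $m$. The typical consistent perceptron is discussed in [18] and the worst one in [10]. Rigorous results for Gaussian models can be found in [7, 16].

• A plane selected by a nondegenerate linear program in $m$ variables has an error with a universal beta law, of mean $m/(t+1)$ [5, 6, 12]. A similar identity underlies the continuous upper bound theorem of Wagner and Welzl [19]. This is the work closest to ours. It leads to the coefficient $m$, the best earlier lower bound we know for the class of distributions considered here.

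Feng [11] used extreme values to look for an exact coefficient. He assumed symmetry about the target plane, placed the inputs on $m$ parallel lines, and stated for $m\ge2$ the error

$$\frac{(m-1)!}{(m-1)^{m-1}}\Big(\frac m2+1\Big)\frac1t. \tag{1}$$

He also argued that the coefficient is independent of the input distribution. We keep the symmetry and allow any distribution with no mass on hyperplanes. The worst error then has no universal coefficient (theorem 2), and (1) needs correction even on the $m$ lines (remark 1). There is, however, an exact universal lower envelope. Theorem 1 determines it for the whole distribution of the error, and gives in particular

$$\inf\epsilon(t,m)=\frac{C_0+C_1+\dots+C_{t-1}+2C_t}{2(t+1)} \tag{2}$$

for all $t,m\ge1$. Here $C_n$ is the fraction of dichotomies of $n$ generic points in $\mathbb R^m$ that planes through the origin can realize.

The difficulty is that maximizing the error is not a convex problem, so the beta law does not apply to it. We reflect the examples at random and count the sign patterns that admit a bad perceptron. These patterns form a union of overlapping antipodal pairs of subcubes, whose size we bound by a rank in characteristic two. To estimate the rank we borrow the exterior algebra method of Lovász [15], as used by Alon and Kalai [1], and the generic change of basis of Björner and Kalai [3]; see also [17].

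## 2. The set-up

### 2.1. The model

The examples are $t$ independent copies of $\xi=(\xi_1,\dots,\xi_m)\in\mathbb R^m$, and the target function is $\mathrm{sign}(\xi_1)$. We collect the weights and the threshold in a nonzero vector $(c,v)\in\mathbb R\times\mathbb R^m$, so that the output is

$$h(\xi)=\mathrm{sign}(c\,\xi_1-v_1-v_2\xi_2-\dots-v_m\xi_m).$$

*Assumption 1.* The law of $\xi$ is invariant under $\xi_1\mapsto-\xi_1$, and every affine hyperplane has probability zero.

Put $z=(1,\xi_2,\dots,\xi_m)/\xi_1$. The perceptron is right when $v\cdot z<c$ and wrong when $v\cdot z>c$. The map $\xi\mapsto z$ is its own inverse, and assumption 1 says exactly that the law $\mu$ of $z$ is invariant under $z\mapsto-z$ and has no mass on hyperplanes. From now on $z_1,\dots,z_t$ denote the transformed examples. We write $[t]=\{1,\dots,t\}$ and use $\langle\cdot\rangle$ for expectation.

### 2.2. Generalization errors

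Call $(c,v)$ *consistent* if $v\cdot z_i\le c$ for all $i\in[t]$. The worst error and its mean are

$$E_t=\sup\{\mu(v\cdot z>c):(c,v)\text{ consistent}\},\qquad \epsilon(t,m)=\langle E_t\rangle .$$

Strict consistency gives the same supremum, because $c$ can be increased slightly. Geometrically, $E_t$ is the largest mass of an open halfspace that misses the sample.

In [11] worst learning is described by asking the plane to pass through $m$ examples. For general inputs this does not single out one plane. Theorem 3 will show that restricting the supremum to such planes changes (2) by at most an exponentially small amount.

### 2.3. Extreme values

Put $C_0=1$ and

$$C_n=2^{1-n}\sum_{j=0}^{m-1}\binom{n-1}{j},\qquad n\ge1 .$$

We use the theorem of Wendel and Cover [9, 20]: if $a_1,\dots,a_n\in\mathbb R^m$ are in general linear position, then exactly $2^nC_n$ sign vectors $\sigma$ admit a $v\ne0$ with $\sigma_i\,v\cdot a_i\le0$ for all $i$.

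Let $N-1$ be the time of the $m$th head in a sequence of fair coin tosses. Then

$$P(N>n)=C_n,\qquad P(N=m+k)=\binom{m+k-2}{m-1}2^{1-m-k}\quad(k\ge1), \tag{3}$$

and $\langle N\rangle=2m+1$. If $H$ is the number of heads in $t$ tosses, Wald's identity gives

$$\sum_{n=0}^tC_n=\langle\min(N,t+1)\rangle=1+2\langle\min(H,m)\rangle. \tag{4}$$

Let $U_1<\dots<U_t$ be the order statistics of $t$ uniform variables on $[0,1]$, independent of $N$. Define

$$W=\begin{cases}U_N/2&\text{if }N\le t\\ 1-U_t/2&\text{if }N>t.\end{cases}$$

Conditioning on the number of $U_i$ below $2s$ in the first case below, we find

$$P(W>s)=\begin{cases}\displaystyle\sum_{n=0}^t\binom tn(2s)^n(1-2s)^{t-n}C_n&\text{if }0<s<\frac12\\[2mm] C_t\,(2-2s)^t&\text{if }\frac12\le s<1.\end{cases} \tag{5}$$

Since $\langle U_n\rangle=n/(t+1)$, equation (4) shows that $\langle W\rangle$ is the right-hand side of (2).

We may write $U_n=T_n/T_{t+1}$, where the $T_n$ are the arrival times of a unit Poisson process. Then $T_{t+1}$ is independent of $(U_1,\dots,U_t)$, and $tW\to T_N/2$ as $t\to\infty$. By thinning, $T_N$ is a sum of independent exponential variables, one of mean $1$ and $m$ of mean $2$. So the limit has the law of $(T_m+T_{m+1})/2$, the midpoint of two successive extreme values.

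## 3. The simple perceptron

We begin with five lemmas. Let $t\ge m$ and fix $e\in\mathbb R^m\setminus\{0\}$. Almost surely any $m$ of the vectors $e,z_1,\dots,z_t$ are linearly independent. For each $m$-element set $B\subset[t]$ we can therefore define nonzero numbers $\lambda_i$ and a vector $v_B$ by

$$e=\sum_{i\in B}\lambda_iz_i,\qquad v_B\cdot z_i=\mathrm{sign}(\lambda_i)\quad(i\in B). \tag{6}$$

Thus $v_B$ is the unique maximizer of $e\cdot v$ subject to $|v\cdot z_i|\le1$, $i\in B$. Almost surely $|v_B\cdot z_i|\ne1$ for $i\notin B$. Put

$$V_B=\{i:|v_B\cdot z_i|>1\},\qquad k_B=|V_B|,\qquad p_B=\mu(|v_B\cdot z|>1).$$

None of $v_B,V_B,k_B,p_B$ changes when examples are replaced by their negatives. The first lemma is known from the theory of random linear programs [6, 8, 12].

*Lemma 1.* The following statements hold, the first two almost surely.

(a) If $B'\ne B$ and $e\cdot v_{B'}\le e\cdot v_B$, then $V_B\cap B'\ne\emptyset$.

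(b) For $0\le k\le t-m$, exactly $\binom{k+m-1}{m-1}$ sets $B$ have $k_B=k$.

(c) For $0\le u\le1$,

$$\langle\#\{B:k_B=k,\ p_B>u\}\rangle=\binom{k+m-1}{m-1}P(U_{m+k}>u).$$

*Proof.* (a) Otherwise $v_B$ satisfies the constraints of $B'$, so $v_B=v_{B'}$. Then $|v_B\cdot z_i|=1$ for $i\in B'\setminus B$, which has been excluded.

(b) Let $S\subset[t]$ with $|S|\ge m$. By linear programming duality, the maximum of $e\cdot v$ subject to $|v\cdot z_i|\le1$, $i\in S$, is attained at some $v_B$ with $B\subset S$ and $V_B\cap S=\emptyset$. By (a) only one $B$ has these two properties. Include each index in $S$ independently with probability $q$. Then

$$\sum_Bq^m(1-q)^{k_B}=P(|S|\ge m)=\sum_{k=0}^{t-m}\binom{k+m-1}{m-1}q^m(1-q)^k ,$$

and we compare coefficients.

(c) Taking $S=[t]$ gives $\binom tm\langle(1-p_B)^{t-m}\rangle=1$ for all $t\ge m$. These moments identify the density of $p_B$ as $mp^{m-1}$. The required expectation is therefore

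$$\binom tm\binom{t-m}k\int_u^1mp^{m+k-1}(1-p)^{t-m-k}\,\mathrm dp,$$

which is the stated multiple of the tail of $U_{m+k}$. □

For $\sigma\in\{-1,1\}^t$ let $E_t(\sigma)$ be the worst error for the examples $\sigma_iz_i$. By symmetry,

$$P(E_t>s)=2^{-t}\langle\#\{\sigma:E_t(\sigma)>s\}\rangle. \tag{7}$$

The next two lemmas supply the count. For $Y\subset[t]$ write $x^Y=\prod_{i\in Y}x_i$ and $\partial x^Y=\sum_{i\in Y}x^{Y\setminus\{i\}}$. For a family $\mathcal Y$ of nonempty sets, let $r(\mathcal Y)$ be the dimension over $\mathbb F_2$ of the span of $\{\partial x^Y:Y\in\mathcal Y\}$.

*Lemma 2.* Let $G\subset\{-1,1\}^t$ satisfy $G=-G$. Suppose that for each $Y\in\mathcal Y$ there is a sign pattern on $Y$ all of whose extensions lie in $G$. Then $|G|\ge2r(\mathcal Y)$.

*Proof.* Identify the cube with $\mathbb F_2^t$, so that negation becomes addition of $(1,\dots,1)$. For suitable constants $b_i$ the function

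$$g_Y=\prod_{i\in Y}(x_i+b_i)+\prod_{i\in Y}(x_i+b_i+1)$$

vanishes outside $G$ and is invariant under negation. Its terms of degree $|Y|$ cancel, and its part of degree $|Y|-1$ is $\partial x^Y$. Hence independent elements $\partial x^Y$ give independent functions $g_Y$. The invariant functions vanishing outside $G$ form a space of dimension $|G|/2$. □

*Lemma 3.* Let $\mathcal A$ be any family of $m$-element sets $B$ with $k_B\ge1$. Let $\mathcal Y$ consist of all $Y\subset[t]$ such that $|Y|>t-m$ or $Y\supset V_B$ for some $B\in\mathcal A$. Then

$$r(\mathcal Y)\ge\sum_{j=0}^{m-1}\binom{t-1}j+\sum_{B\in\mathcal A}\frac{k_B}{k_B+m-1}\,2^{t-m-k_B}. \tag{8}$$

*Proof.* Let $K$ be the field of rational functions over $\mathbb F_2$ in indeterminates $a_{ij}$, $i,j\in[t]$. Put

$$\Lambda=K[y_1,\dots,y_t]/(y_1^2,\dots,y_t^2),\qquad x_i=\sum_ja_{ij}y_j .$$

In characteristic two this is the exterior algebra. Every linear form has square zero, the $x^Y$ form a basis, and $D_j=\partial/\partial y_j$ is a derivation. The span $I$ of $\{x^Y:Y\in\mathcal Y\}$ is an ideal containing all homogeneous elements of degree greater than $t-m$. In the variables $x_i/a_{i1}$ the operator $D_1$ acts as $\partial$. Ranks do not change under field extension, so

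$$r(\mathcal Y)=\dim_KD_1I .$$

Let $\pi_n$ be the homomorphism that sets $y_j=0$ for $j>n$. Fix $1\le k\le t-m$ and put $n=k+m$.

*Step 1. The elements $\pi_{n-1}(x^{V_B})$ with $k_B=k$ are linearly independent.*

For every $B$ with $k_B\le k$ define the element

$$f_B=\pi_n(x^{V_B})\,y_{m+k_B+1}\cdots y_n$$

of degree $k$. The product $f_B\,\pi_n(x^B)$ is $y_1\cdots y_n$ times the determinant of $(a_{ij})$, $i\in V_B\cup B$, $j\le m+k_B$. It is therefore nonzero. By lemma 1(a), $f_B\,\pi_n(x^{B'})=0$ whenever $B'\ne B$ and $e\cdot v_{B'}\le e\cdot v_B$.

Suppose the $f_B$ satisfy a nontrivial linear relation. Among the sets with nonzero coefficient choose $B'$ with the least $e\cdot v_{B'}$. Multiplying by $\pi_n(x^{B'})$ leaves a single nonzero term, a contradiction. So the $f_B$ are independent.

By lemma 1(b), exactly $\binom{n-1}{k-1}$ of them have $k_B<k$, and these are multiples of $y_n$. They thus form a basis of the kernel of $\pi_{n-1}$ on the forms of degree $k$ in $y_1,\dots,y_n$. The remaining $f_B$ stay independent under $\pi_{n-1}$, as claimed.

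*Step 2. Let $\mathcal A_k=\{B\in\mathcal A:k_B=k\}$ and let $L$ be the span of $\{\pi_{n-1}(x^{V_B}):B\in\mathcal A_k\}$. Then*

$$\dim D_1L\ge r_k:=\frac{k\,|\mathcal A_k|}{k+m-1}.$$

By step 1 we can choose $|\mathcal A_k|$ monomials $y^J$ whose coefficients are independent linear functionals on $L$. Each $J$ is a $k$-element subset of $[n-1]$, so some $j\le n-1$ belongs to at least $r_k$ of them. For $j\in J$, the coefficient of $y^{J\setminus\{j\}}$ in $D_jf$ is the coefficient of $y^J$ in $f$. Hence $\dim D_jL\ge r_k$.

Now interchange $y_1$ with $y_j$, and $a_{i1}$ with $a_{ij}$ for every $i$. This semilinear automorphism fixes each $x_i$, commutes with $\pi_{n-1}$ and conjugates $D_j$ to $D_1$. Therefore $\dim D_1L=\dim D_jL$.

*Step 3. Counting leading monomials.*

Give $y^J$ the weight $\sum_{j\in J}2^j$. The *leading monomial* of a nonzero element is its monomial of least weight. The dimension of a subspace is the number of leading monomials that occur in it.

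By step 2, $D_1L$ has at least $r_k$ leading monomials $y^J$, each with $J\subset\{2,\dots,n-1\}$ and $|J|=k-1$. The map $\pi_{n-1}$ commutes with $D_1$, and every monomial it removes is heavier than every monomial it keeps. So each such $y^J$ leads $D_1f$ for some $f\in I$. For any $A\subset\{n+1,\dots,t\}$ the element

$$D_1(fy^A)=(D_1f)y^A\in D_1I$$

has leading monomial $y^{J\cup A}$. This gives at least $r_k2^{t-m-k}$ leading monomials. Different values of $k$ give different monomials, because $k+m$ is the $m$th smallest element of $\{2,\dots,t\}\setminus(J\cup A)$.

Finally, let $J\subset\{2,\dots,t\}$ omit fewer than $m$ elements of that set. Then $y_1y^J$ has degree greater than $t-m$, so $y^J=D_1(y_1y^J)\in D_1I$. These $\sum_{j<m}\binom{t-1}j$ monomials have not been counted before. Adding the contributions proves (8). □

Errors above one half need a separate argument. In the next two lemmas $t\ge1$ is arbitrary.

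*Lemma 4.* For $0<u\le1$ we have $P(E_t>1-u/2)\ge C_tu^t$.

*Proof.* For $1\le d\le\min(m,t)$, regard $\mathbb R^d$ as the span of the first $d$ coordinate vectors. Apply lemma 1 to the projections of the examples on $\mathbb R^d$, taking for $e$ the $d$th coordinate vector. Call a $d$-element set $B$ *full* if $k_B=t-d$. By lemma 1(b) and (c), the expected number of full $d$-element sets with $p_B<u$ is $\binom{t-1}{d-1}u^t$.

If $B$ is full, then $|v_B\cdot z_i|\ge1$ for all $i$. So there is exactly one $\sigma=\sigma^B$ for which $v_B$ belongs to

$$Q_\sigma=\{v:\sigma_i\,v\cdot z_i\le-1\text{ for all }i\}.$$

By (6), on $Q_\sigma\cap\mathbb R^d$ we have $e\cdot v\ge\sum|\lambda_i|>0$, with equality only at $v_B$. Thus $d$ is the least dimension in which this intersection is nonempty, and $\sigma^B$ determines both $d$ and $B$. The vector $-\sigma^B$ gives the same $d$, but with $e\cdot v<0$ on the intersection. All the vectors $\pm\sigma^B$ are therefore distinct.

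For the signs $\pm\sigma^B$ the perceptron $(-1,\pm v_B)$ is consistent and has error $1-p_B/2$. Sum over $d$ and use (7). □

The extremal inputs crowd towards the target plane. Let $\omega$ be a symmetric random vector with $|\omega|\le1$ and $P(v\cdot\omega=0)=0$ for all $v\ne0$. Let $R\in(0,1)$ be independent of $\omega$, with continuous distribution function $F$, and put

$$z=\omega/R. \tag{9}$$

The corresponding inputs satisfy assumption 1. Label the examples $z_n=\omega_n/R_n$ in order of increasing $R_n$, so that $F(R_n)=U_n$. The $\omega_n$ are independent copies of $\omega$, independent of the $U_n$, and we extend them to an infinite sequence. Put

$$\rho_n=\min_{|v|=1}\max_{i\le n}v\cdot\omega_i .$$

By Wendel's theorem we may realize $N$ as the first $n$ with $\rho_n>0$.

*Lemma 5.* For the inputs (9),

$$E_t\le\tfrac12F(R_n/\rho_n)\qquad\text{whenever }N\le n\le t. \tag{10}$$

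If $F(r)=r^a$ on $[0,1]$, then $\limsup_{a\downarrow0}E_t\le W$ almost surely, with the $U_n$ and $\omega_n$ held fixed.

*Proof.* Let $(c,v)$ be consistent with $|v|=1$. If $N\le n\le t$, then $c\ge\rho_n/R_n$. An error requires $v\cdot\omega>0$ and $R<1/c$, which proves (10).

Now let $F(r)=r^a$. If $N\le t$, then (10) gives $E_t\le\frac12\rho_N^{-a}U_N$, and this tends to $W$. If $N>t$, we use $c\ge-1/R_t$. The error is then at most

$$1-\mu(v\cdot z\ge1/R_t)=1-U_t\langle(v\cdot\omega)_+^a\rangle .$$

As $a\downarrow0$ the last expectation increases to $\frac12$, uniformly on the unit sphere by Dini's theorem. □

We can now state the main result.

*Theorem 1.* Let $t,m\ge1$. For every input law satisfying assumption 1,

$$P(E_t>s)\ge P(W>s)\qquad(0<s<1),$$

where the right-hand side is given by (5). Consequently

$$\epsilon(t,m)\ge\frac{C_0+C_1+\dots+C_{t-1}+2C_t}{2(t+1)} .$$

Each right-hand side is the exact infimum over these laws, and one sequence of laws approaches all the infima.

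*Proof.* For $s\ge\frac12$ the bound is lemma 4. Let $s<\frac12$. If $t<m$, some $v\ne0$ is orthogonal to all the examples, so $E_t\ge\frac12$ and there is nothing to prove.

For $t\ge m$ put

$$Z_\sigma=\{v:\sigma_i\,v\cdot z_i\le1\text{ for all }i\},\qquad \mathcal A=\{B:k_B\ge1,\ p_B>2s\}.$$

Let $G=\{\sigma:E_t(\sigma)>s\}$. Then $G=-G$, because $\mu$ is symmetric. We check the hypothesis of lemma 2 for the family $\mathcal Y$ of lemma 3.

If $Y\supset V_B$ with $B\in\mathcal A$, set $\sigma_i=-\mathrm{sign}(v_B\cdot z_i)$ on $V_B$. Whatever the other signs are, $v_B\in Z_\sigma$. So $(1,v_B)$ is consistent, and its error is $p_B/2>s$.

If $|Y|>t-m$, choose $v\ne0$ orthogonal to all $z_i$ with $i\notin Y$. Choose the signs on $Y$ so that $\sigma_i\,v\cdot z_i\le0$. Whatever the other signs are, $(0,v)$ is consistent, and its error is $\frac12>s$.

Combining (7) with lemmas 2, 3 and 1(c), we obtain

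$$\begin{aligned}P(E_t>s)&\ge C_t+\sum_{k=1}^{t-m}\frac{k}{k+m-1}\binom{k+m-1}{m-1}2^{1-m-k}P(U_{m+k}>2s)\\&=P(N>t)+\sum_{k=1}^{t-m}P(N=m+k)\,P(U_{m+k}>2s)\\&=P(W>s),\end{aligned}$$

where the second line uses (3). Integration over $s$ gives the bound on the mean.

The variable $W$ has no atoms and $0\le E_t\le1$. Lemma 5 and the reverse Fatou lemma therefore show that all the bounds are approached as $a\downarrow0$. □

For $m=1$ the infimum is $3/(2(t+1))$. Every admissible law attains it, since $E_t$ is then the larger of two uniform spacings. For general fixed $m$, the identity $\sum_{n\ge0}C_n=2m+1$ gives

$$\inf\epsilon(t,m)=\frac{m+\frac12}{t+1}+\mathrm O(t^{m-2}2^{-t}).$$

If $m\to\infty$ and $t/m\to\alpha$, then by (4) the infimum tends to $\min(\frac12,1/\alpha)$.

We next determine which coefficients a fixed input law can have.

*Theorem 2.* Let $m\ge2$. A real number $\gamma$ equals $\lim_{t\to\infty}t\,\epsilon(t,m)$ for some input law satisfying assumption 1 if and only if $\gamma\ge m+\frac12$.

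*Proof.* Necessity follows from theorem 1. For sufficiency use (9) with $\omega$ uniform on the unit sphere and, on $(0,1]$,

$$F_a(r)=r^a\quad(a>0),\qquad F_0(r)=\frac1{1-\ln r}.$$

Let $M$ be the first $n$ with $\rho_n\ge\frac12$. A fixed number of directions achieves this with positive probability, so $M$ has a geometric tail and $\langle T_M\rangle<\infty$.

By independence, $(t+1)\epsilon(t,m)=\langle T_{t+1}E_t\rangle$. The event $M>t$ contributes at most $(t+1)P(M>t)$, which tends to zero. For every $a\ge0$ we have $F_a(2r)\le2^{a+1}F_a(r)$, so (10) gives

$$T_{t+1}E_t\le2^aT_M\qquad\text{on }\{M\le t\}. \tag{11}$$

This bound justifies the passages to the limit below.

For $a=0$ we have $F_0(r/\rho)/F_0(r)\to1$ as $r\to0$. Hence (10) gives $\limsup_tT_{t+1}E_t\le T_N/2$, whose mean is $m+\frac12$. Together with theorem 1, this shows that $F_0$ has coefficient $m+\frac12$.

For $a>0$ put $\kappa_a=\langle(v\cdot\omega)_+^a\rangle$, which is the same for all unit vectors $v$. Almost surely, for large $t$, every consistent $(c,v)$ with $|v|=1$ has $c\ge1$ and hence error $\kappa_ac^{-a}$. It follows that $T_{t+1}E_t$ eventually equals

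$$X_a=\max_{|v|=1}X_a(v),\qquad X_a(v)=\min_{n\ge1}\frac{\kappa_aT_n}{(v\cdot\omega_n)_+^a}.$$

Only the finitely many $n$ with $T_n\le2^aT_M$ matter in the minimum. So $X_a$ is continuous in $a$, and by (11) the coefficient $\gamma(a)=\langle X_a\rangle$ exists and is continuous on $(0,\infty)$. Since $X_a\le\frac12\rho_N^{-a}T_N$, it tends to $m+\frac12$ as $a\downarrow0$.

For distinct unit vectors $v^1,\dots,v^L$ and positive $s_1,\dots,s_L$, the void probability of the Poisson process gives

$$P\big(X_a(v^l)>s_l\text{ for all }l\big)=\exp\Big(-\kappa_a^{-1}\big\langle\max_ls_l(v^l\cdot\omega)_+^a\big\rangle\Big).$$

As $a\to\infty$ the probability densities $(v^l\cdot\omega)_+^a/\kappa_a$ concentrate at distinct points. The right-hand side therefore tends to $\exp(-\sum_l s_l)$, and the $X_a(v^l)$ become independent unit exponentials. Thus $\liminf_{a\to\infty}\gamma(a)\ge1+\frac12+\dots+\frac1L$. Since $m\ge2$, $L$ is arbitrary. The intermediate value theorem completes the proof. □

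We now return to planes through $m$ examples. For $t\ge m$ consider the following rule, which uses no knowledge of the input law.

If $Z=\{v:v\cdot z_i\le1\text{ for all }i\}$ is bounded, output $(1,v)$, where $v$ is the vertex of $Z$ that maximizes $|e\cdot v|$. Otherwise the origin is almost surely outside the convex hull of the examples, and $\{v:v\cdot z_i\le-1\text{ for all }i\}$ has a vertex $v$. In that case output $(-1,v)$, whose error is at least $\frac12$. In both cases the plane is consistent and passes through $m$ examples.

*Theorem 3.* Under assumption 1 the mean error of this rule is at least $(C_0+\dots+C_t)/(2(t+1))$.

*Proof.* Take $t+1$ examples and all sign vectors $\sigma\in\{-1,1\}^{t+1}$. The numbers $e\cdot v_B$ are almost surely distinct. Indeed, for $j\in B\setminus B'$, an equality $e\cdot v_B=e\cdot v_{B'}$ would by (6) confine $z_j$ to finitely many hyperplanes determined by the other examples.

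If $Z_\sigma$ is bounded, duality shows that $e\cdot v$ has its maximum at some $v_B$ and its minimum at some $-v_{B'}$ with $B'\ne B$. So the maximizer $v(\sigma)$ of $|e\cdot v|$ is unique. Put $P_B=\{\sigma:v(\sigma)=v_B\}$. The sets $\pm P_B$ partition the $\sigma$ with bounded $Z_\sigma$, and Wendel's theorem gives

$$\sum_B|P_B|=\sum_{j\le t-m}\binom tj. \tag{12}$$

Delete the $i$th signed example and apply the rule. Call $i$ *counted* if the resulting polyhedron is unbounded or the resulting vertex satisfies $|v\cdot z_i|\ge1$. By symmetry, $2(t+1)$ times the mean error is at least the mean number of counted indices.

If $Z_\sigma$ is unbounded, every index is counted. If $\sigma\in\pm P_B$, every $i\in B\cup V_B$ is counted, because a new optimal vertex either equals $v(\sigma)$ or violates the deleted constraint. It remains to bound $\sum_B|P_B|(m+k_B)$ from below.

Identify the cube with $\mathbb F_2^{t+1}$. The coordinates in $B\cup V_B$ are constant on $P_B$. List the squarefree monomials in the other $t+1-m-k_B$ coordinates by increasing weight, as in lemma 3. Keep those that are not spanned on $P_B$ by earlier ones. These standard monomials (compare [2]) form a basis of the functions on $P_B$. A multiple of a discarded monomial is discarded, so each variable occurs in at most half of those kept. Their average degree is thus at most $(t+1-m-k_B)/2$.

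The indicator of $v_B\in Z_\sigma$ is a polynomial of degree $k_B$. Multiply it by a kept monomial $x^A$ to get a function $f$, and put $g(\sigma)=f(\sigma)+f(-\sigma)$. The top terms cancel, so $\deg g\le k_B+|A|-1$. Moreover $g=x^A$ on $P_B$, and $g=0$ on $P_{B'}$ whenever $e\cdot v_{B'}<e\cdot v_B$.

The functions $g$ are therefore independent. They are invariant under negation, so they stay independent on setting $x_{t+1}=0$. Their number is (12), so their total degree is at least that of all squarefree monomials of degree at most $t-m$ in $t$ variables:

$$\sum_B|P_B|\Big(k_B-1+\frac{t+1-m-k_B}2\Big)\ge\sum_{j\le t-m}j\binom tj .$$

Using (12) and putting $l=t-j$, this becomes

$$\sum_B|P_B|(m+k_B)\ge\sum_{l\ge m}\big(t+1-2(l-m)\big)\binom tl .$$

The average number of counted indices is hence at least $t+1-2\langle(H-m)_+\rangle=1+2\langle\min(H,m)\rangle$. Now apply (4). □

*Remark 1.* In the model of [11] the inputs lie on $m$ equally likely lines, and the plane passes through the nearest example on one side of the target on each line. Under symmetry, the mass of the gap on one line exceeds $u<1/(2m)$ with probability $(1-u)^t$. The mean error is therefore $m/(t+1)$, up to an exponentially small term. This agrees with (1) for $m=2$, but not for $m\ge3$. The probability displayed before equation (14) of [11] omits the factor $\prod_jj^{k_j-1}$, which counts returns to lines already visited.

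*Remark 2.* The bound $\liminf t\,\epsilon(t,m)\ge m+\frac12$ also holds without symmetry if $\xi$ has a continuous, compactly supported density $f$ that is not identically zero on the target plane.

To see this, let $\tilde f$ be the average of $f$ and its reflection. Under either density the error of $(1,v)$ is $\|v\|+\mathrm o(|v|)$, where $\|v\|=\int|v\cdot(1,x')|f(0,x')\,\mathrm dx'$ is a norm. Shrinking $v$ preserves consistency. So for fixed $s$ and large $t$, the event $tE_t>s$ is always witnessed by some $(1,v)$ with $|v|=\mathrm O(1/t)$. Such perceptrons involve only a slab of width $\mathrm O(1/t)$, on which the two laws differ by $\mathrm o(1/t)$ in total variation. Theorem 1 for $\tilde f$ then gives $\liminf P(tE_t>s)\ge P(T_N>2s)$ for $f$, and Fatou's lemma gives the claim.

## 4. High-order perceptron

Let the decision surface be the graph of a polynomial, so that

$$h(\xi)=\mathrm{sign}\big(c\,\xi_1-q(\xi_2,\dots,\xi_m)\big),\qquad\deg q\le p. \tag{13}$$

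Here $p$ is a positive integer, and $q$ has $m_p=\binom{m+p-1}p$ coefficients.

*Theorem 4.* Consider the class (13) and all input densities symmetric about $\xi_1=0$. The infima of $P(E_t>s)$ and of $\langle E_t\rangle$ are given by (5) and (2), with $m$ replaced by $m_p$ in the definition of $C_n$.

*Proof.* Let $\phi$ be the vector of monomials of degree at most $p$ in $\xi_2,\dots,\xi_m$, and put $z=\phi/\xi_1\in\mathbb R^{m_p}$. Its law is symmetric. It has no mass on hyperplanes, because the zero set of a nonzero polynomial has Lebesgue measure zero. Theorem 1 gives the lower bounds.

For sharpness let $(\xi_2,\dots,\xi_m)$ be uniform on $[0,1]^{m-1}$. Independently, let $\xi_1=\pm\sqrt{m_p}\,R$ with a fair sign and $P(R\le r)=r^a$. Then $z$ has the form (9), and lemma 5 applies. □

Enlarging the class can only increase the worst error. The lower bounds therefore also hold for a threshold unit that may use every polynomial of degree at most $p$, and its worst error cannot decay faster than $1/t$. The rate $t^{-p}$ in section 4 of [11] concerns a different quantity, obtained by placing the threshold at the $p$th power of the smallest input.

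## 5. Conclusions

For symmetric inputs with no mass on hyperplanes, we have found the optimal lower bound on the worst error of the simple perceptron, in distribution and in mean, for all $t$ and $m$. Its coefficient $m+\frac12$ exceeds the coefficient $m$ given by linear programming, and for $m\ge2$ every larger coefficient also occurs. Geometrically, one minus (5) is the supremum of the probability that a sample from such a centrally symmetric law meets every halfspace of mass greater than $s$.

Two questions remain open. We do not know whether theorem 1 holds at finite $t$ without symmetry. We have also not found the least coefficient among the continuous densities of remark 2, because the fixed law that attains $m+\frac12$ has an unbounded density at the target plane.
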